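# Exponential Localization of Backstepping Kernels and Application to Decentralized Stabilization of Large-Scale $n+m$ Hyperbolic PDE Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $n+m$ linear hyperbolic PDEs in which each component is coupled only to its neighbors in a network of polynomial volume growth, such as a chain or a lattice. All $m$ leftward components are actuated at one boundary. The speeds are Lipschitz and bounded away from zero, and they may coincide or cross. The couplings are bounded but are not scaled with the size of the system, so a continuum limit need not exist. We construct a backstepping feedback that brings the state to zero in finite time, and we prove that its kernels are exponentially localized: the gain of an actuator depends exponentially little on distant states and on distant parameters. All constants are independent of $n$ and $m$.

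Consequently, each actuator can solve the kernel equations of its own neighborhood of radius $r$ and measure only that neighborhood. For $r$ above a threshold independent of the network size, the resulting decentralized law stabilizes the whole network at an exponential rate of at least $cr$, with uniformly bounded gain. The design effort per actuator therefore grows with neither $n$ nor $m$. Finite-time stabilization also extends to infinite networks under the same assumptions.

Finally, we show that the rate is optimal up to a logarithm. A static feedback designed from the parameters within distance $r$, with gain at most exponential in $r$, cannot guarantee a rate above $Cr\log(2r)$.

## 1. Introduction

### 1.1. Motivation

Multi-lane traffic and networks of roads, arteries or canals lead to hyperbolic systems with many components [1]. Backstepping for an $n+m$ system requires solving $m(n+m)$ coupled kernel PDEs, and every actuator must measure the entire state. Humaloja and Bekiaris-Liberis [2] seek designs whose complexity does not grow with the system. They obtain one, for fixed $m$, when the couplings are averages over the $n$ rightward components, by passing to a continuum.

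Many of the motivating systems have a different structure. A lane exchanges vehicles with two other lanes, and a vessel meets a few others at a junction. These couplings are sparse and of order one, and they do not converge to integral operators. Moreover, the number of actuators grows with the network. We ask whether a design of size-independent complexity exists in this regime too.

### 1.2. Literature

Backstepping for $n+m$ systems is due to Hu, Di Meglio, Vazquez and Krstic [3]. The settling time was shortened in [4, 5], and sharper controllability times are given in [6]. These designs order the speeds and divide by their differences, so they give no bounds that are uniform in $m$. Our target system is closest to that of Auriol and Di Meglio [4], who keep a triangular in-domain coupling determined by the kernel.

The continuum approach began with [7, 8]. It was extended to $\infty+m$ systems in [2], where $m\to\infty$ is left open, and to $\infty+\infty$ systems in [9]. The latter work assumes averaged couplings, strictly ordered leftward speeds, and square integrability of the leftward coupling divided by the difference of the speeds.

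Spatial decay of feedback gains is known in quadratic optimal control, for translation-invariant systems [10] and for networks of finite-dimensional systems [11–13]. Design from partial model information is studied in [14]. We know of no corresponding result for backstepping, or for finite-time boundary stabilization of heterogeneous PDE networks.

Our proof adapts four classical devices: the return-difference identity [15], conjugation by exponential weights [16], a logarithmic endpoint estimate in the spirit of [17], and the duplicate variables of statistical mechanics [18].

### 1.3. Contributions

Our positive results assume finite-range couplings, polynomial growth, and actuation of every leftward component (Section 2.1). We use a target system that differs from the leftward part of the plant by a skew-symmetric coupling. This needs no ordering of the speeds and gives finite-time stabilization (Theorem 1).

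The main result, Theorem 2, is that the resulting nonlinear kernel equations have an exponentially localized solution, uniformly in the network. The energy estimate for these equations grows with the size of the system and cannot show this. We work instead with the return difference of the loop, which satisfies an identity in which the unknown skew-symmetric coupling does not appear.

From Theorem 2 we derive the decentralized design (Theorem 3) and the extension to infinite networks (Corollary 1). Theorem 4 bounds the rate that any locally designed static feedback can guarantee.

### 1.4. Organization

Section 2 presents the design, and Section 3 proves localization. Section 4 treats locally computed kernels, and Section 5 their limitations. Section 6 discusses open questions. Appendix A constructs the kernels.

### 1.5. Notation

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the unit vectors. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or operator, and the $L^2$ norm of a function of $x$. We set $\sigma^\pm=\max(\pm\sigma,0)$ and $\mathcal T=\{0\le\xi\le x\le1\}$. The *Schur test* states that $\|Y\|\le c$ if all row and column sums of $(|Y_{ij}|)$ are at most $c$.

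The Laplace transform is $\hat f(s)=\int e^{-st}f(t)\,dt$. For a vertical line $\Gamma$, we denote by $\|\cdot\|_2$ the norm of $L^2(\Gamma)$ and by $H^2$ the Hardy space of the half-plane to the right of $\Gamma$. We use the following facts and their mirror images [19]:

- The elements of $H^2$ are the functions in $L^2(\Gamma)$ whose inverse transform vanishes for $t<0$.
- Their complex conjugates form the orthogonal complement of $H^2$ in $L^2(\Gamma)$.
- A bounded holomorphic function with boundary values in $L^2(\Gamma)$ belongs to $H^2$.

In Sections 2–4, positive constants $C,c,C_0,\dots$ depend only on the numbers $\kappa$ and $D$ of Assumption 1.

## 2. Stabilization of Sparse $n+m$ Systems

### 2.1. Networks of Hyperbolic PDEs

Let $\mathcal I=\mathcal I_+\sqcup\mathcal I_-$ index the $n$ rightward components $u$ and the $m$ leftward components $v$ of the state $z=(u,v)$. The system is

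$$z_t=A(x)z_x+B(x)z,\qquad u(t,0)=Qv(t,0),\qquad v(t,1)=U(t),\tag{1}$$

on $0<x<1$, with initial state $z_0\in L^2$ and real coefficients

$$A=\operatorname{diag}(a_i)=\begin{bmatrix}-\Lambda&0\\0&M\end{bmatrix},\qquad B=\begin{bmatrix}\Sigma&W\\\Theta&\Psi\end{bmatrix},$$

where $\Lambda=\operatorname{diag}(\lambda_i)$ and $M=\operatorname{diag}(\mu_i)$.

**Assumption 1.** There are a pseudometric $d$ on $\mathcal I$ and numbers $\kappa,D\ge1$ such that:

1. $\#\{j:d(i,j)\le r\}\le\kappa(1+r)^D$ for all $i$ and all $r\ge0$.
2. The speeds $\lambda_i,\mu_i$ take values in $[\kappa^{-1},\kappa]$ and are $\kappa$-Lipschitz.
3. $B$ is measurable. The entries $B_{ij}(x)$ and $Q_{ij}$ are bounded in modulus by $\kappa$ and vanish when $d(i,j)>1$.

Typically $d$ is a graph distance. The first condition gives

$$\sum_j d(i,j)^k e^{-\varepsilon d(i,j)}\le C\varepsilon^{-D-k},\qquad 0<\varepsilon\le1,\quad k=0,1.\tag{2}$$

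**Remark 1.** Consider $m$ adjacent lanes with $\mu_i=2-i/m$ and $\Psi_{i,i\pm1}=1$. This is compatible with Assumption 1, with $D=1$ and $\kappa$ independent of $m$. The boundary values $-\Psi_{ij}/(\mu_i-\mu_j)$ of the kernels in [2, 3] have size $m$. The step-function kernel that represents $\Psi$ in [9] has $L^2$ norm of order $\sqrt m$, so it has no limit.

System (1) is well-posed in $L^2$ [1]. Allow a source $f$ in the PDE and an additive term $p(t)$ in the boundary condition at $x=0$. Since $\|B(x)\|,\|Q\|\le C$, differentiating $\epsilon\|u\|^2+\|v\|^2$ for a small $\epsilon=\epsilon(\kappa,D)$ gives

$$\|z(t)\|^2+\int_0^t|v(t',0)|^2dt'\le Ce^{Ct}\Big(\|z_0\|^2+\int_0^t\big(|U|^2+|p|^2+\|f\|^2\big)dt'\Big).\tag{3}$$

The same estimate holds for the system restricted to any interval $(0,X)$.

### 2.2. Backstepping Kernel Equations

We use the transformation

$$\beta(x)=(\mathcal Vz)(x)=v(x)-\int_0^xN(x,\xi)z(\xi)\,d\xi,\qquad N=[\,K\ \ L\,],$$

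and the target equation

$$\beta_t=M(x)\beta_x+\big(\Psi(x)+S(x)\big)\beta,\qquad S^T=-S,$$

in which $S$ is one of the unknowns. The kernel equations on $\mathcal T$ are

$$\begin{aligned}
&M(x)N_x+\big(NA(\xi)\big)_\xi=NB(\xi)-\big(\Psi(x)+S(x)\big)N,\\
&M(x)K(x,x)+K(x,x)\Lambda(x)=-\Theta(x),\\
&L(x,0)M(0)=K(x,0)\Lambda(0)Q,\\
&L(x,x)=L(x,x)^T,\qquad S(x)=M(x)L(x,x)-L(x,x)M(x).
\end{aligned}\tag{4}$$

No division by $\mu_i-\mu_j$ occurs. We understand (4) in the following weak sense.

**Definition 1.** A real pair $(N,S)$ *solves the kernel equations* if:

- $x\mapsto N(x,\cdot)\mathbf 1_{(0,x)}$ is continuous from $[0,1]$ to $L^2$;
- $S\in L^2(0,1)$ is skew-symmetric;
- for every $z\in H^1(0,1)$ with $u(0)=Qv(0)$, we have $\mathcal Vz\in H^1(0,1)$ and

$$M(\mathcal Vz)'+(\Psi+S)\mathcal Vz=\mathcal V(Az'+Bz).\tag{5}$$

For $s\in\mathbb C$, let $E(x,\xi,s)$ be the transition matrix of $Az'+Bz=sz$. Define $Z$, $V$ and $\Phi$ by

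$$Z(x,s)=\begin{bmatrix}Z_+\\V\end{bmatrix}=E(x,0,s)\begin{bmatrix}Q\\I\end{bmatrix},\qquad M\Phi'+(\Psi+S)\Phi=s\Phi,\quad\Phi(0,s)=I.$$

These matrices are entire in $s$, which we often omit. By (5), $\mathcal VZ=\Phi$. More generally, suppose that $Az'+Bz=sz-z_0$ on $(0,X)$, with $v(0)=y$ and $u(0)=Qy$. Variation of constants and (5) give

$$\begin{aligned}
z(x)&=Z(x)y-\int_0^xE(x,\xi)A(\xi)^{-1}z_0(\xi)\,d\xi,\\
(\mathcal Vz)(x)&=\Phi(x)y-\int_0^x\Phi(x)\Phi(\xi)^{-1}M(\xi)^{-1}(\mathcal Vz_0)(\xi)\,d\xi.
\end{aligned}\tag{6}$$

### 2.3. Backstepping Feedback Law and Stability Result

Let $N$ be the kernel provided by Theorem 2 below. Set

$$Fz=\int_0^1N(1,\xi)z(\xi)\,d\xi,\qquad \tau_+=\int_0^1\frac{dx}{\inf_i\lambda_i(x)},\qquad\tau_-=\int_0^1\frac{dx}{\inf_i\mu_i(x)},$$

and $T=\tau_++\tau_-\le2\kappa$. For ordered speeds, $T$ is the settling time of [4, 5].

**Theorem 1.** *Under Assumption 1, $\|F\|\le C$. For every $w\in L^2_{\rm loc}$, the solution of (1) with $U=Fz+w$ satisfies*

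$$\|z(t)\|\le C\,\mathbf 1_{\{t<T\}}\|z_0\|+C\|w\|_{L^2((t-T)^+,\,t)}.\tag{7}$$

*In particular, under $U=Fz$ every solution vanishes for $t\ge T$.*

*Proof.* The bound on $F$ follows from Theorem 2, (2) and the Schur test. By (3), Picard iteration and Gronwall's inequality, the closed loop is well-posed, and (7) holds for $t<T$.

Let $w=0$. For large $\operatorname{Re}s$, the transform $\hat z(s)$ satisfies (6) and $(\mathcal V\hat z)(1)=0$. Hence

$$y=\int_0^1\Phi^{-1}M^{-1}\mathcal Vz_0\,d\xi.$$

By Lemma 1(a) below, $\hat z$ extends to an entire function that is bounded on vertical strips and is $O(e^{T|\operatorname{Re}s|})$ for $\operatorname{Re}s\le0$. The Laplace transform of $z(T+\cdot)$ equals

$$e^{sT}\hat z(s)-\int_0^Te^{s(T-t)}z(t)\,dt.$$

It is entire, bounded on every left half-plane, and tends to zero uniformly as $\operatorname{Re}s\to+\infty$. By Liouville's theorem it vanishes, so $z(t)=0$ for $t\ge T$.

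For general $w$ and $t\ge T$, restart the system at time $t-T$. By linearity, the state at that time contributes nothing to $z(t)$. This gives (7). ∎

## 3. Well-Posedness and Localization of the Kernels

**Theorem 2.** *Under Assumption 1, the kernel equations have a unique solution. There are $C,\gamma>0$, depending only on $\kappa$ and $D$, such that the following hold for all $x\in[0,1]$, $i\in\mathcal I_-$ and $j\in\mathcal I$.*

*(i) The kernels satisfy*

$$\|N_{ij}(x,\cdot)\|_{L^2(0,x)}\le Ce^{-\gamma d(i,j)}.$$

*(ii) Let two systems satisfy Assumption 1 with the same $\mathcal I$, $d$ and speeds. Suppose that their entries $B_{pq}$ and $Q_{pq}$ agree unless $p$ or $q$ lies in a nonempty set $\mathcal D$. Then their kernels satisfy*

$$\|N^1_{ij}(x,\cdot)-N^2_{ij}(x,\cdot)\|_{L^2(0,x)}\le Ce^{-\gamma d_{\mathcal D}(i,j)},\qquad d_{\mathcal D}(i,j)=\min_{p\in\mathcal D}\big(d(i,p)+d(p,j)\big).$$

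Existence is shown in Appendix A. We fix any solution $(N,S)$ and complete the proof at the end of the section. Lemmas 1 and 2 give the basic estimates. Lemmas 3–6 localize the return difference $\Phi V^{-1}$, and Lemma 7 recovers the kernel from it.

**Lemma 1 (Energy estimates in the space variable).** *Write $\sigma=\operatorname{Re}s$.*

*(a) For $\xi\le x$,*

$$\|E(x,\xi)\|\le Ce^{\tau_+\sigma^-+\tau_-\sigma^+},\qquad\|\Phi(x)\Phi(\xi)^{-1}\|\le Ce^{\tau_-\sigma^+},\qquad\|\Phi(x)^{-1}\|\le Ce^{\tau_-\sigma^-}.$$

*(b) There is $\sigma_0=\sigma_0(\kappa,D)$ such that, for $\sigma\ge\sigma_0$, the matrix $V(x)$ is invertible and*

$$|(V(x)^{-1})_{ij}|\le Ce^{-d(i,j)},\qquad\int_0^x|Z(\xi)V(x)^{-1}h|^2d\xi\le\frac C\sigma|h|^2\quad(h\in\mathbb C^m).$$

*Proof.* Since $S$ is skew-symmetric,

$$(\Phi^*M\Phi)'=\Phi^*(2\sigma I+M'-\Psi-\Psi^T)\Phi.\tag{8}$$

Solutions of $Az'+Bz=sz$ satisfy

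$$(v^*Mv)'=2\sigma|v|^2+O(|z|^2),\qquad(u^*\Lambda u)'=-2\sigma|u|^2+O(|z|^2).\tag{9}$$

Gronwall's inequality, applied to (8) and to the sum of the equations in (9), gives (a).

For (b), let $\varphi:\mathcal I\to\mathbb R$ be $1$-Lipschitz for $d$, regarded as a diagonal matrix. The function $z=e^{\varphi}Ze^{-\varphi}y$ solves the same problem with $B$ and $Q$ conjugated by $e^\varphi$. The conjugated matrices still have norm at most $C$, so (9) holds.

Put $q=v^*Mv-\epsilon u^*\Lambda u$. For small $\epsilon$ we have $q(0)\ge|y|^2/(2\kappa)$. For large $\sigma$ we then have $q'\ge\epsilon\sigma|z|^2$. Therefore

$$\frac{|y|^2}{2\kappa}+\epsilon\sigma\int_0^x|z|^2d\xi\le\kappa|v(x)|^2.$$

The choice $\varphi=0$ gives invertibility and the second bound. The choice $\varphi=d(\cdot,j)$ gives the first. ∎

We also take $\sigma_0$ larger than the growth rate in (3), and we fix $\Gamma=\{\operatorname{Re}s=\sigma_0\}$.

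**Lemma 2 (Path estimates for the plant).** *The following hold on $\Gamma$, for all $X\in[0,1]$ and $f\in L^2(0,X)$.*

*(a) $|E_{ij}(x,\xi)|$ and $|Z_{ij}(x)|$ are at most $Ce^{-2d(i,j)}$ for $\xi\le x$.*

*(b) The functions $\int_0^XE_{ij}(X,\xi)f(\xi)\,d\xi$ and $\int_0^Xf(x)Z_{ij}(x)\,dx$ have $L^2(\Gamma)$ norm at most $Ce^{-2d(i,j)}\|f\|$.*

*(c) If $i\in\mathcal I_-$, the inverse Laplace transform of the first function in (b) is bounded by $Ce^{-2d(i,j)}\|f\|$ for almost every $t>0$.*

*(d) The matrix $J(X)=\int_0^XV^*\Theta Z_+\,dx$ satisfies $\sup_\Gamma|J_{ij}|+\|J_{ij}\|_2\le Ce^{-d(i,j)}$.*

*Proof.* Iterating Duhamel's formula gives

$$E_{ij}(x,\xi,s)=\sum_{k\ge0}\sum_\pi\int_{\xi<x_1<\dots<x_k<x}b_\pi e^{st_\pi}\,dx_1\cdots dx_k.$$

Here $\pi=(i_0,\dots,i_k)$ runs over the paths from $j$ to $i$ with steps of length at most one. With $x_0=\xi$ and $x_{k+1}=x$,

$$b_\pi=\prod_{l=1}^k\frac{-B_{i_li_{l-1}}(x_l)}{a_{i_l}(x_l)},\qquad t_\pi=\sum_{l=0}^k\int_{x_l}^{x_{l+1}}\frac{dx'}{a_{i_l}(x')}.$$

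We have $|b_\pi|\le\kappa^{2k}$ and $|t_\pi|\le\kappa$. There are at most $(2^D\kappa)^k$ paths with $k$ steps, and none if $k<d(i,j)$. Hence a bound $(k+1)C^{k+1}/k!$ for each path sums to at most $Ce^{-2d(i,j)}$. Since $Q$ has range one in the distance $d$, this proves (a).

For the other claims we use a change of variables. If $p$ is $C^1$ on an interval and $|p'|\ge1/\kappa$, then

$$\int f(x)e^{i\omega p(x)}dx=\int\tilde f(t)e^{i\omega t}dt,\qquad\|\tilde f\|_{L^q}\le\kappa\|f\|_{L^q}\quad(q=2,\infty).$$

We apply this in one variable, with the others frozen, and then integrate over the others by Minkowski's inequality.

For (b), use the variable $\xi$, respectively $x$, and Plancherel's theorem. The derivative of $t_\pi$ is $-1/a_j$, respectively $1/a_i$.

For (c), note that $e^{st_\pi}$ is the transform of a unit mass at time $-t_\pi$. Paths contained in $\mathcal I_-$ have $t_\pi>0$ and do not contribute at positive times. Every other path ending in $\mathcal I_-$ has a step with $i_{l-1}\in\mathcal I_+$ and $i_l\in\mathcal I_-$. At that step $\partial t_\pi/\partial x_l\le-2/\kappa$. Using the variable $x_l$ and $q=\infty$, we find that the path contributes at most $C^k\|f\|/(k-1)!$.

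For (d), expand each term $\overline{V_{pi}}\,\Theta_{pq}Z_{qj}$ into pairs of paths $\pi,\pi'$ that end at $p\in\mathcal I_-$ and $q\in\mathcal I_+$. The oscillating factor is $e^{i\omega(t_{\pi'}-t_\pi)}$, where $\omega=\operatorname{Im}s$, and $\partial_x(t_{\pi'}-t_\pi)\le-2/\kappa$. So the integral of this term is at most $Ce^{-2d(p,i)-2d(q,j)}$ in both norms. Now sum over $d(p,q)\le1$ using (2). ∎

Define

$$R(x,s)=\Phi(x,s)V(x,s)^{-1},\qquad P=R^{-1}=V\Phi^{-1},\qquad\rho=R-I.$$

The matrix $R(x,\cdot)$ is the return difference of the backstepping loop for the plant restricted to $(0,x)$.

**Lemma 3 (Return-difference identity).** *There is $C_0\ge1$ such that $\|R\|,\|P\|\le C_0$ on $\Gamma$. The function $P$ is entire in $s$, with $\|P\|\le Ce^{2\kappa|\operatorname{Re}s|}$, and it is bounded on $\operatorname{Re}s\ge\sigma_0$. The entries of $\rho$ and $P-I$ belong to $H^2$, with norms bounded in $x$ by a constant that may depend on the system. On $\Gamma$,*

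$$R^*MR=M+\Pi,\qquad\Pi(x)=\Pi_0(x)+\int_0^xG^*(\xi,x)\,(R^*\Xi R-\Xi)(\xi)\,G(\xi,x)\,d\xi,\tag{10}$$

*where $\Xi=2\sigma_0I+M'-\Psi-\Psi^T$ and*

$$\sup_\Gamma|G_{ij}|+\sup_\Gamma|(\Pi_0)_{ij}|+\|(\Pi_0)_{ij}\|_2\le Ce^{-d(i,j)/2}.\tag{11}$$

*Proof.* The bounds on $\Gamma$ and the growth of $P$ follow from Lemma 1. Since $\Phi=\mathcal VZ$,

$$\rho(x)=-\int_0^xN(x,\xi)Z(\xi)\,d\xi\;V(x)^{-1}.$$

By Lemma 1(b), this is $O((\operatorname{Re}s)^{-1/2})$ on $\operatorname{Re}s\ge\sigma_0$. By Lemma 2(b), it is in $L^2(\Gamma)$. Both statements are uniform in $x$. Thus $\rho\in H^2$, and $P$ is bounded for large $\operatorname{Re}s$. It is also bounded on strips, so $P-I=-P\rho\in H^2$.

On $\Gamma$ we have

$$(V^*MV)'=V^*\Xi V-V^*\Theta Z_+-Z_+^*\Theta^TV.$$

Subtract this from (8) and integrate over $(0,x)$. Multiply by $(V(x)^{-1})^*$ on the left and by $V(x)^{-1}$ on the right. This gives (10) with

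$$G(\xi,x)=V(\xi)V(x)^{-1},\qquad\Pi_0=(V^{-1})^*(J+J^*)V^{-1}.$$

The estimate (11) follows from Lemmas 1(b), 2(a), 2(d) and (2). ∎

For a $1$-Lipschitz function $\varphi:\mathcal I\to\mathbb R$ and a matrix $Y$, write

$$Y_\theta=e^{\theta\varphi}Ye^{-\theta\varphi},\qquad Y^*_\theta=(Y^*)_\theta.$$

A dot denotes $\partial_\theta$, so that $(\dot Y_\theta)_{ij}=(\varphi_i-\varphi_j)(Y_\theta)_{ij}$. Note that $M_\theta=M$. For $|\theta|\le1/4$, the matrices $G_\theta$, $G^*_\theta$, $\Xi_\theta$, $(\Pi_0)_\theta$ and their $\theta$-derivatives have norm at most $C$ on $\Gamma$, by (11) and the Schur test.

For $X\in[0,1]$ and $g\in[0,1/4]$, we say that **$\mathsf B(X,g)$ holds** if

$$\|R_\theta(x,s)\|\le2C_0\quad\text{and}\quad\|P_\theta(x,s)\|\le2C_0$$

for all $x\le X$, $s\in\Gamma$, $\theta\in[-g,g]$ and $1$-Lipschitz $\varphi$. The same bounds then hold for $R^*_\theta$ and $P^*_\theta$. Taking $\varphi=d(\cdot,j)$ also gives $|P_{ij}|\le2C_0e^{-gd(i,j)}$.

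The constants in the next two lemmas do not depend on $X$ or $g$.

**Lemma 4 (From uniform bounds to $L^2$ bounds).** *If $\mathsf B(X,g)$ holds, then $\|\rho_{ij}(x,\cdot)\|_2\le Ce^{-gd(i,j)}$ for $x\le X$.*

*Proof.* Fix $\varphi$, take $\theta=g$, and set

$$\alpha(x)=\max_j\big(\|\rho_\theta(x)e_j\|_2+\|\rho^*_\theta(x)e_j\|_2\big).$$

This function is bounded by Lemma 3. The first identity in (10) can be written in the two forms

$$M\rho=(P^*-I)M+P^*\Pi,\qquad\rho^*M=\Pi-R^*M\rho.$$

The entries of $P^*-I$ are orthogonal to $H^2$. By the first form, $M\rho_\theta e_j$ is therefore the orthogonal projection of $P^*_\theta\Pi_\theta e_j$ onto $H^2$. Together with the second form, this gives

$$\alpha(x)\le C\max_j\|\Pi_\theta(x)e_j\|_2.$$

In the formula for $\Pi$, write $R^*\Xi R-\Xi=R^*\Xi\rho+\rho^*\Xi$. By (11),

$$\|\rho_\theta(\xi)G_\theta e_j\|_2\le\sum_l\|\rho_\theta(\xi)e_l\|_2\,\sup_\Gamma|(G_\theta)_{lj}|\le C\alpha(\xi).$$

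The same bound holds for $\rho^*_\theta\Xi_\theta G_\theta e_j$. The remaining factors stand on the left and are bounded in operator norm. Hence $\alpha(x)\le C+C\int_0^x\alpha$, and so $\alpha\le C$. Finally, take $\varphi=d(\cdot,j)$. ∎

To establish $\mathsf B(1,g)$ we need an estimate in the supremum norm, in which the projection onto $H^2$ is unbounded. Polynomial growth limits the loss to one logarithm.

**Lemma 5 (Logarithmic estimate).** *Suppose that $\mathsf B(X,g)$ holds, and let $0\le\theta<g$. Set*

$$\eta(x)=\sup_{\varphi}\ \sup_{s\in\Gamma}\|\dot R_\theta(x,s)\|.$$

*There is $C_1\ge1$ such that, for $x\le X$,*

$$\eta(x)\le C_1\log\frac1{g-\theta}\,\Big(1+\int_0^x\eta(\xi)\,d\xi\Big).\tag{12}$$

*Proof.* The function $\eta$ is bounded because $\mathcal I$ is finite. It also bounds $\|\dot R^*_\theta\|$, as one sees by replacing $\varphi$ with $-\varphi$. Fix $x$ and $\varphi$, and put $\varepsilon=g-\theta$.

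Conjugate the first identity in (10) and differentiate it in $\theta$. This gives

$$\Delta+\tilde\Delta=P^*_\theta\,\dot\Pi_\theta\,P_\theta,\qquad\text{where}\quad\Delta=M\dot R_\theta P_\theta,\quad\tilde\Delta=P^*_\theta\dot R^*_\theta M.$$

Since $\dot R_\theta=\dot\rho_\theta$, the entries of $\Delta$ lie in $H^2$, and those of $\tilde\Delta$ are orthogonal to $H^2$.

We estimate $\Delta+\tilde\Delta$ in two ways. First, the product rule in the formula for $\Pi$ gives

$$\sup_\Gamma\|\Delta+\tilde\Delta\|\le C\Big(1+\int_0^x\eta\Big).\tag{13}$$

Second, Lemma 4 and $\mathsf B(X,g)$ give

$$\|(\dot R_\theta)_{ij}\|_2\le Cd(i,j)e^{-\varepsilon d(i,j)},\qquad\sup_\Gamma|(P_\theta)_{ij}|\le Ce^{-\varepsilon d(i,j)},$$

and likewise for the starred matrices. By (2), the matrix with entries $\|(\Delta+\tilde\Delta)_{ij}\|_2$ therefore has row and column sums at most $C\varepsilon^{-2D-1}$.

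For $\operatorname{Re}s=\sigma_0+1$, Cauchy's formula reads

$$\Delta(s)=\frac1{2\pi}\int_{\mathbb R}\frac{(\Delta+\tilde\Delta)(\sigma_0+i\omega)}{s-\sigma_0-i\omega}\,d\omega,$$

because $\tilde\Delta$ contributes zero. Split the integral at $|\omega-\operatorname{Im}s|=\varepsilon^{-4D-2}$.

On the near part, the Cauchy kernel has $L^1$ norm at most $C\log(1/\varepsilon)$, and we use (13). On the far part, it has $L^2$ norm at most $C\varepsilon^{2D+1}$. The Cauchy–Schwarz inequality in each entry, followed by the Schur test, bounds the far part by $C$. Thus

$$\sup_{\Gamma+1}\|\Delta\|\le C\log\frac1\varepsilon\,\Big(1+\int_0^x\eta\Big).\tag{14}$$

It remains to return to $\Gamma$. Both $P_\theta$ and $\dot P_\theta$ are entire and $O(e^{2\kappa|\operatorname{Re}s|})$. By the Phragmén–Lindelöf principle, the suprema of such a function on $\Gamma$ and on $\Gamma+1$ differ by a factor of at most $e^{2\kappa}$, whatever the implied constant.

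Hence $\|P_\theta\|\le C$ on $\Gamma+1$. So $\dot P_\theta=-P_\theta M^{-1}\Delta$ satisfies a bound of the form (14), first on $\Gamma+1$ and then on $\Gamma$. The identity $\dot R_\theta=-R_\theta\dot P_\theta R_\theta$ now gives (12). ∎

**Lemma 6 (Localization of the return difference).** *$\mathsf B(1,\gamma_0)$ holds for some $\gamma_0=\gamma_0(\kappa,D)>0$.*

*Proof.* Let $X_k=\min\{k/(2C_1),1\}$. We construct numbers $g_k>0$, depending only on $k$, $\kappa$ and $D$, such that $\mathsf B(X_k,g_k)$ holds. Since $R(0,s)=I$, we can take $g_0=1/4$.

Assume $\mathsf B(X_k,g_k)$. Conjugation with imaginary $\theta$ is unitary, so $\|R_\theta\|\le2C_0$ in the strip $|\operatorname{Re}\theta|\le g_k$. Cauchy's estimate gives $\eta(x)\le4C_0/g_k$ for $x\le X_k$ and $0\le\theta\le g_k/2$.

Suppose also that $\mathsf B(X_{k+1},g)$ holds for some $0<g\le g_k/2$. Apply Gronwall's inequality to (12) on $[X_k,X_{k+1}]$. Since $C_1(X_{k+1}-X_k)\le1/2$, we obtain

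$$\eta(x)\le C_1\Big(1+\frac{4C_0}{g_k}\Big)(g-\theta)^{-1/2}\log\frac1{g-\theta},\qquad x\le X_{k+1}.$$

The right side is integrable in $\theta$ up to $\theta=g$. Integrating, and replacing $\varphi$ with $-\varphi$ for negative $\theta$, we get

$$\|R_\theta-R\|\le C_2\,g^{1/3}/g_k,\qquad|\theta|\le g,\quad x\le X_{k+1},\quad s\in\Gamma.$$

Choose $g_{k+1}\in(0,g_k/2]$ so that $C_2\,g_{k+1}^{1/3}/g_k\le1/(4C_0)$. For $g\le g_{k+1}$, a Neumann series shows that $\mathsf B(X_{k+1},g)$ implies the stronger bounds

$$\|R_\theta\|,\ \|P_\theta\|\le\tfrac43C_0.$$

Consider the supremum of the norms in $\mathsf B(X_{k+1},g)$ as a function of $g$. It is at most $C_0$ at $g=0$. It is continuous, because changing $\theta$ by $\delta$ changes each norm by a factor of at most $e^{|\delta|\operatorname{diam}\mathcal I}$. For $g\le g_{k+1}$ it takes no value in $(\frac43C_0,2C_0]$. Hence $\mathsf B(X_{k+1},g_{k+1})$ holds. The induction ends after $\lceil2C_1\rceil$ steps. ∎

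**Lemma 7 (Recovering the kernel).** *For all $X\in[0,1]$, $\|N_{ij}(X,\cdot)\|_{L^2(0,X)}\le Ce^{-\gamma_0d(i,j)}$.*

*Proof.* Let $f\in L^2(0,X)$. Let $z$ solve the plant on $(0,X)$ with $v(t,X)=0$ and $z_0=fe_j$. The function

$$o(t)=\int_0^XN(X,\xi)z(t,\xi)\,d\xi$$

is continuous for $t\ge0$, and $\hat o\in L^2(\Gamma)$ by (3). Define

$$\psi=[\,0\ \ I\,]\int_0^XE(X,\xi)A^{-1}z_0\,d\xi,\qquad\chi=\int_0^X\Phi(X)\Phi(\xi)^{-1}M^{-1}\mathcal Vz_0\,d\xi.$$

Apply (6) to $\hat z$ at $x=X$. The first line gives $V(X)y=\psi$, and the second gives $-\hat o=\Phi(X)y-\chi$. Hence, on $\Gamma$,

$$\chi=\hat o+\psi+\rho(X)\psi.$$

The right side is in $L^2(\Gamma)$. By Lemma 1(a), $\chi$ is entire and bounded on $\operatorname{Re}s\le\sigma_0$. So the inverse transform of $\chi$ vanishes for $t>0$.

We bound the inverse transform of $\psi_i$ by Lemma 2(c), and that of $(\rho\psi)_i$ by its $L^1(\Gamma)$ norm. Lemmas 2(b), 4 and 6 then give, for almost every $t\in(0,1)$,

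$$|o_i(t)|\le Ce^{-2d(i,j)}\|f\|+C\sum_l\|\rho_{il}\|_2\|\psi_l\|_2\le Ce^{-\gamma_0d(i,j)}\|f\|.$$

Let $t\to0$. Since $o_i(0)=\int_0^XN_{ij}(X,\xi)f(\xi)\,d\xi$ and $f$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 2.* Appendix A gives a solution, and Lemma 7 proves (i) for every solution.

For (ii), run the two systems side by side and use the variables $z^\pm=(z^1\pm z^2)/\sqrt2$. The speeds of the two systems agree, so this is again a system of the form (1), indexed by $\mathcal I\times\{+,-\}$. Its in-domain coupling is

$$\frac12\begin{bmatrix}B^1+B^2&B^1-B^2\\B^1-B^2&B^1+B^2\end{bmatrix},$$

and its boundary coupling is formed from $Q^1,Q^2$ in the same way. The matrices formed in this way from $N^1,N^2$ and from $S^1,S^2$ satisfy Definition 1 for the doubled system.

Use the distance $d$ within each sheet and $d_{\mathcal D}$ between the sheets. This is a pseudometric, because $d_{\mathcal D}\ge d$ and $d_{\mathcal D}(i,k)\le d(i,j)+d_{\mathcal D}(j,k)$. Its balls have at most twice as many points as those of $d$. A coupling between the sheets occurs only if $i$ or $j$ lies in $\mathcal D$, and then $d_{\mathcal D}(i,j)=d(i,j)\le1$.

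The doubled system thus satisfies Assumption 1 with $2\kappa$ and $D$. Its kernel entry between $(i,+)$ and $(j,-)$ is $(N^1_{ij}-N^2_{ij})/2$, so Lemma 7 gives (ii).

For uniqueness, apply the same construction to two solutions for one system, with distance $d+\ell$ between the sheets. Letting $\ell\to\infty$ gives $N^1=N^2$. Then $\Phi=\mathcal VZ$ is the same for both solutions, and its differential equation determines $S$. ∎

## 4. Stabilization of Large-Scale Systems by Locally Computed Kernels

### 4.1. Control Design and Stability Result

Fix a radius $r$. For $i\in\mathcal I_-$, let $\mathcal I^i=\{j:d(i,j)\le r\}$. Delete from (1) all components outside $\mathcal I^i$, and let $N^{(i)}$ be the kernel of the remaining subsystem. If that subsystem has no rightward component, then $N^{(i)}=0$. Actuator $i$ applies its own row of this kernel:

$$U_i(t)=(F^rz(t))_i=\sum_{j\in\mathcal I^i}\int_0^1N^{(i)}_{ij}(1,\xi)z_j(t,\xi)\,d\xi.\tag{15}$$

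Both the computation and the implementation of (15) involve at most $\kappa(1+r)^D$ components per actuator.

**Theorem 3.** *There are $r_0,c,C>0$, depending only on $\kappa$ and $D$, with the following property. For every system satisfying Assumption 1 and every $r\ge r_0$, we have $\|F^r\|\le C$, and the solution of (1), (15) satisfies*

$$\|z(t)\|\le C\min\{1,\,e^{-cr(t-T)}\}\,\|z_0\|,\qquad t\ge0.$$

*Proof.* Fix $i$, and let $\mathcal D=\mathcal I\setminus\mathcal I^i$. If $\mathcal D$ is empty, row $i$ of $F^r$ equals that of $F$. Otherwise, set to zero every coupling that has an index in $\mathcal D$. By Definition 1, the kernel of this modified system is $N^{(i)}$ extended by zero. Since $d_{\mathcal D}(i,j)\ge\max\{r,d(i,j)\}$, Theorem 2(ii) gives

$$\|N^{(i)}_{ij}(1,\cdot)-N_{ij}(1,\cdot)\|\le Ce^{-\gamma r/2}e^{-\gamma d(i,j)/2},\qquad j\in\mathcal I.$$

By the Schur test, $\|F^r-F\|\le Ce^{-\gamma r/2}$.

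Apply (7) with $w=(F^r-F)z$. For $\omega\ge0$, the function $q(t)=\max_{t'\le t}e^{\omega t'}\|z(t')\|$ satisfies

$$q(t)\le Ce^{\omega T}\|z_0\|+Ce^{-\gamma r/2}e^{\omega T}q(t).$$

If $\omega\le\gamma r/(8\kappa)$, then $\omega T\le\gamma r/4$. So the last coefficient is at most $1/2$ for $r\ge r_0(\kappa,D)$, and $q(t)\le2Ce^{\omega T}\|z_0\|$. The choices $\omega=0$ and $\omega=\gamma r/(8\kappa)$ give the claim. ∎

### 4.2. Infinite Networks

Suppose now that $\mathcal I$ is countable, and take the state space $L^2((0,1);\ell^2(\mathcal I))$. The method of characteristics and Picard iteration give well-posedness, and (3) holds unchanged. The couplings need not be compact operators, unlike those in [9].

**Corollary 1.** *Under Assumption 1 with countable $\mathcal I$, there is a bounded feedback $F$, whose gain kernel satisfies the bound of Theorem 2(i), under which every solution of (1) vanishes for $t\ge T$.*

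*Proof.* Exhaust $\mathcal I$ by increasing finite sets $\mathcal I_k$. Let $B^k$, $Q^k$ and $F_k$ be the couplings and the feedback of the subsystem on $\mathcal I_k$, extended by zero. Balls are finite, so Theorem 2(ii) shows that each entry of the gain kernel converges in $L^2$. By Theorem 2(i), $F_k$ converges strongly to a bounded operator $F$ whose kernel obeys the same bound.

Let $z$ and $z^k$ be the closed-loop solutions for $(B,Q,F)$ and $(B^k,Q^k,F_k)$, with the same initial state. Then $z^k(T)=0$, by Theorem 1 on $\mathcal I_k$ and by pure transport elsewhere.

The difference $z-z^k$ solves the $k$-th closed loop from rest, with sources $(B-B^k)z$, $(Q-Q^k)v(\cdot,0)$ and $(F-F_k)z$. These tend to zero in $L^2(0,T)$ by dominated convergence. By (3) and Gronwall's inequality, $z(T)=0$. ∎

## 5. An Example Limiting the Rate of Local Designs

**Theorem 4.** *For every integer $r\ge1$, there are two systems that satisfy Assumption 1 with $\kappa=2$, $D=1$ and $m=1$, that have the same subsystem within distance $r$ of the actuated component, and that have the following property. If a single bounded linear feedback $U=Fz$ makes all solutions of both systems $O(e^{-\omega t})$, with $\omega>0$, then*

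$$\omega\le C\big(r\log(2r)+\log(2+\|F\|)\big),$$

*where $C$ is an absolute constant.*

The feedback may measure the entire state. It is restricted only in that it does not know the distant parameter.

*Proof.* Place $v,u_1,\dots,u_{2r+1}$ on a cycle, in this order, with the graph distance. Let $\zeta=\mathbf 1_{(0,1/4)}$, and consider

$$(\partial_t+\partial_x)u_1=0,\qquad(\partial_t+\partial_x)u_j=b_j\zeta u_{j-1}\quad(j\ge2),\qquad(\partial_t-\partial_x)v=\zeta u_{2r+1}.$$

The boundary conditions are $u_1(t,0)=v(t,0)$ and $u_j(t,0)=0$ for $j\ge2$. All $b_j$ equal one, except $b_{r+1}=b\in\{0,1\}$. The component $u_{r+1}$ is at distance $r+1$ from $v$.

*The characteristic function.* Consider the solution $e^{st}z(x)$ with $v(0)=1$. It satisfies $|u_j(x)|\le|e^{-sx}|/(j-1)!$, the function $e^{sx}u_j(x)$ does not depend on $s$, and

$$v(x)=e^{sx}\Big(1-b\int_0^{\min(x,1/4)}e^{-2s\xi}\frac{\xi^{2r}}{(2r)!}\,d\xi\Big).$$

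Let $\chi_b(s)=e^{-s}(v(1)-Fz)$. Its zeros are closed-loop eigenvalues, so they lie in $\operatorname{Re}s\le-\omega$.

Separate the part of $F$ that acts on $v|_{(1/4,1)}$. This gives

$$\chi_b=(1-b\hat g)(1-\hat l)-\hat q_b,\qquad g(t)=\frac{(t/2)^{2r}}{2\,(2r)!}\mathbf 1_{(0,1/2)}(t).$$

Here $l$ is supported in $[0,3/4]$ and does not depend on $b$, while $q_b$ is supported in $[3/4,2]$. Both have $L^2$ norm at most $C\|F\|$.

Thus $\chi_b=1-\hat p_b$, where $p_b$ is supported in $[0,2]$ and $\int|p_b|e^{-\sigma t}dt\le1/2$ for $\sigma=C(1+\|F\|)^2$. On $\operatorname{Re}s\ge\sigma$, the function $-\log\chi_b$ is the Laplace transform of the convolution series

$$h_b=\sum_{k\ge1}p_b^{*k}/k.$$

On $(0,3/4)$ this series is not affected by $q_b$. Since the logarithm of a product is a sum,

$$h_1-h_0=\sum_{k\ge1}g^{*k}/k\ge g\qquad\text{on }(0,3/4),\tag{16}$$

whatever the feedback.

*Summing over the zeros.* We have $|\chi_b(\sigma)|\ge1/2$ and $|\chi_b(s)|\le C(1+\|F\|)e^{2|s|}$. By Jensen's formula, $\chi_b$ has at most $C(\ell+\sigma)$ zeros $s_k$ in $|s|\le\ell$. Hence $\sum_k(1+|s_k|)^{-2}\le C\sigma$. Hadamard's factorization gives

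$$(-\log\chi_b)''(s)=\sum_k(s-s_k)^{-2}.$$

On $\operatorname{Re}s=\sigma$, the sum of the moduli of these terms is at most $C\sigma(1+|s|)^2$. We may therefore invert the transform term by term against a fixed nonzero test function $0\le\phi\in C_c^\infty(1/4,1/2)$. Two integrations by parts give

$$\Big|\int t^2h_b\,\phi\,dt\Big|=\Big|\sum_k\int te^{s_kt}\phi\,dt\Big|\le Ce^{-\omega/4}\sum_k(1+|s_k|)^{-2}\le C\sigma e^{-\omega/4}.$$

Together with (16), this yields $8^{-2r}/(2r)!\le C\sigma e^{-\omega/4}$. Taking logarithms proves the theorem. ∎

## 6. Conclusions and Discussion

On networks of polynomial growth with finite-range couplings, backstepping can be carried out locally. A prescribed decay rate is reached with neighborhoods whose size depends on that rate and on the coefficient bounds, but not on $n$ or $m$. This gives the size-independent design sought in [2] for a class of systems that continuum approximation does not cover.

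Several questions remain open. Lemma 5 uses polynomial growth in an essential way, so the proof does not cover networks that grow exponentially, such as regular trees. A factor $\log r$ separates Theorems 3 and 4. The exponent $\gamma$ produced by the proof is very small, and we have not estimated the radii needed in practice. We do not claim that $T$ is the minimal control time of a given system, which can be smaller [6]. Finally, the results assume that every leftward component is actuated and that each actuator measures the distributed state of its neighborhood.

## Appendix A. Existence of the Kernels

Here constants may depend on the system. We use the Frobenius norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. We write $\|N(x)\|$ for the $L^2(0,x)$ norm of $N(x,\cdot)$, and $\mathcal T_X=\mathcal T\cap\{x\le X\}$.

**The linear problem.** Given $Y=[\,Y^K\ \ Y^L\,]\in L^2(\mathcal T)$, we first solve

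$$M(x)N_x+N_\xi A(\xi)=Y$$

with the boundary conditions of (4). The entries of $K$ are obtained along characteristics that start on the diagonal. This determines $\ell=K(\cdot,0)\Lambda(0)QM(0)^{-1}\in L^2(0,1)$.

For $L$, extend the source by $Y^L(x,\xi)=Y^L(\xi,x)^T$ for $\xi>x$. Solve along characteristics on the whole unit square, with

$$L(x,0)=\ell(x),\qquad L(0,\xi)=\ell(\xi)^T.$$

This problem is invariant under $L(x,\xi)\mapsto L(\xi,x)^T$, and hence so is its solution.

For smooth, compactly supported sources and boundary data, the solutions are $C^1$. Each entry $f=N_{ij}$ solves $a(x)f_x+b(\xi)f_\xi=Y_{ij}$, with $a=\mu_i$ and $b=a_j$. For Lipschitz $\chi$, the divergence theorem gives

$$\begin{aligned}
&\int_0^Xa(X)(\chi f)(X,\xi)\,d\xi-\int_0^X(a-b)(x)(\chi f)(x,x)\,dx-\int_0^Xb(0)(\chi f)(x,0)\,dx\\
&\qquad=\iint_{\mathcal T_X}\Big(\chi Y_{ij}+f\big((a\chi)_x+(b\chi)_\xi\big)\Big).
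\end{aligned}\tag{A.1}$$

The same formula holds for $f^2$, with source $2fY_{ij}$. Apply it to $L_{ij}^2$ with $\chi=(\mu_i-\mu_j)(x)$. For $S_{ij}(x)=(\mu_i-\mu_j)(x)L_{ij}(x,x)$, we get

$$\int_0^X|S|^2dx\le C\|L(X)\|^2+C\int_0^X\Big(|L(x,0)|^2+\|L(x)\|^2+\|L(x)\|\|Y^L(x)\|\Big)dx.\tag{A.2}$$

Approximate general $L^2$ data by smooth data with the same symmetry. The solutions converge in $L^2$, uniformly in $x$, and their traces on $\xi=0$ converge in $L^2$. By (A.2) applied to differences, $S$ converges in $L^2$. This defines a skew-symmetric $S$, and (A.1) and (A.2) persist in the limit.

Next apply (A.1) to $N_{ij}^2$ with $\chi=1$, and sum over $i$ and $j$. For $L$, the diagonal term $\sum_{i,j}(\mu_i-\mu_j)L_{ij}(x,x)^2$ vanishes by symmetry for every smooth approximation. Pass to the limit. Give the identity for $K$ a weight $\vartheta$ so large that its outflow at $\xi=0$ dominates the inflow of $L$. We obtain

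$$\begin{aligned}
&c\|N(X)\|^2+c\int_0^X|N(x,0)|^2dx\\
&\qquad\le C\int_0^X\big(|\Theta|^2+\|N(x)\|^2\big)dx+2\iint_{\mathcal T_X}\big(\vartheta\langle K,Y^K\rangle+\langle L,Y^L\rangle\big).
\end{aligned}\tag{A.3}$$

By (A.2), (A.3) and Gronwall's inequality,

$$\sup_{x\le X}\|N(x)\|+\|S\|_{L^2(0,X)}\le C\|\Theta\|_{L^2}+C\int_0^X\|Y(x)\|\,dx.\tag{A.4}$$

For the difference of the solutions with two sources, (A.4) holds without the term in $\Theta$. In particular, the solution on $\mathcal T_X$ depends only on the source on $\mathcal T_X$.

**The fixed point.** Equations (4) amount to

$$Y=\mathcal Y(Y):=N\,(B-A')(\xi)-(\Psi+S)(x)\,N.$$

Suppose that this holds on $\mathcal T_X$. Since $\langle K,SK\rangle=\langle L,SL\rangle=0$, the nonlinear term drops out of (A.3). So the left side of (A.3) is bounded independently of $X$. Then (A.2) gives $\|S\|_{L^2(0,X)}^2\le C(1+\|S\|_{L^2(0,X)})$. Hence $\|Y\|_{L^2(\mathcal T_X)}\le C$, also independently of $X$.

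Consider the extensions of $Y$ to the strip $X<x<X+h$ whose $L^2$ norm on the strip is at most $h^{-1/2}$. For these, the right side of (A.4) at $X+h$ is bounded independently of $X$ and $h$. So $\mathcal Y(Y)$ has norm at most $C$ on the strip. By (A.4) for differences, $\mathcal Y$ has Lipschitz constant at most $C\sqrt h$ on this set.

For small $h$, independent of $X$, the map $\mathcal Y$ is thus a contraction of this set into itself. Starting from $X=0$, finitely many steps give a fixed point on $\mathcal T$.

**Verification of (5).** Let $z\in H^1$ with $u(0)=Qv(0)$, and put $w(x)=\int_0^xNz\,d\xi$. Use (A.1) with $\chi=z_j(\xi)$, which is allowed by density, and sum over $j$. The diagonal traces give $Sv-\Theta u$. The traces on $\xi=0$ give $N(x,0)A(0)z(0)$, which vanishes by the third line of (4). Differentiating in $X$ shows that $w\in H^1$ and

$$Mw'+(\Psi+S)w=Sv-\Theta u+\int_0^xN(Az'+Bz)\,d\xi.$$

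Since $\mathcal Vz=v-w$, this is (5). ∎
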